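# Prequential posteriors from finite ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Prequential posteriors update a generative forecasting model by exponentiating a proper score of its one-step forecasts. A particle implementation replaces this factor by a random weight computed from $m$ simulated forecasts. We ask whether some choice of weight gives a consistent posterior while $m$ stays fixed. We classify all weights that never eliminate the true model: their means are products of $m$ likelihood terms for a discretised observation. Consequently, no weight identifies all forecast densities. Moreover, on a connected outcome space every informative continuous weight, including the exponentiated energy score, selects the wrong parameter in some well-specified model. We then quantify this obstruction for continuous weights on compact connected spaces. With bounded weights and a random ensemble size, the lightest possible tail is, on the logarithmic scale, that of twice a Poisson variable, and only kernel scores attain it. With $m$ members, the smallest worst-case rate at which the true model is discarded is $m^{-\Theta(m)}$.

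## 1 Introduction

Deep generative forecasting models (DGFMs) issue forecasts by simulation and usually have no tractable likelihood. Sinha Roy, Everitt, Robert and Dutta [1] assimilate data into such models through the *prequential posterior*, in which a cumulative scoring rule takes the place of the negative log-likelihood. Their consistency theory concerns the exact score. Their sequential Monte Carlo (SMC) weights use an unbiased estimate of the energy score, computed from an ensemble of simulations. Each time step has its own conditional forecast and so needs its own ensemble. The ensemble size is therefore a cost paid at every observation.

Exponentiating an unbiased estimate changes the target of a sampler. Pacchiardi, Khoo and Dutta [2] show that, for fixed data, the error vanishes as the ensemble size $m$ grows. Frazier et al. [3] study how fast $m$ must grow with the data, and construct an exact sampler from unbiased gradients. Lu, Lee and Nicholls [4] reduce the fixed-data error from $O(m^{-1})$ to $O(m^{-2})$ with signed weights. Poisson estimators remove the error at a random cost [5], within the limits on nonnegative estimators found by Jacob and Thiery [6]. Approximate Bayesian computation (ABC) for time series has a similar asymptotic bias [7], which can be removed by adding noise to the data [8].

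These results start from a given loss or kernel. They leave open whether a different loss, designed for the ensemble size, could be consistent. When ensemble losses are *averaged*, such designs are well understood and two members suffice [9, 10]. In this work we answer the corresponding question for Bayesian updating, where ensemble weights are *multiplied*. We obtain three results.

1. A classification of all measurable weights of fixed size that never eliminate the true model, with an impossibility theorem as a consequence.
2. The sharp tail exponent required of a random ensemble size when the weight is continuous, with kernel scores as the only extremal rules.
3. The order, on the logarithmic scale, of the smallest inconsistency attainable by a continuous weight with $m$ members.

The algebraic part of the classification uses an argument of Horn and Kapranov [11], which underlies the theory of discrete models with rational maximum likelihood estimators [12, 13]. On a finite outcome space, the necessity part of our classification is essentially [12, Lemmas 15 and 16]. The new step shows that propriety forces an arbitrary outcome space to be discretised.

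Section 2 defines ensemble weights and treats fixed sizes. Section 3 treats random sizes. Section 4 gives the quantitative bounds and a weight that is optimal in their sense, and Section 5 concludes. The proofs are in the appendices.

## 2 Ensemble-weighted posteriors for DGFMs

Let $Y_1,Y_2,\ldots$ take values in a closed set $\mathcal Y\subseteq\mathbb R^l$. Write $P_t$ for the conditional law of $Y_t$ given $Y^{t-1}=(Y_1,\ldots,Y_{t-1})$, and $Q_t^\theta$ for the model's forecast. The energy score and its ensemble estimate are

$$
S_E(Q,y)=2\,\mathbb E\|X-y\|-\mathbb E\|X-X'\|,
$$

$$
\hat S_E(x_{1:m},y)=\frac2m\sum_j\|x_j-y\|-\frac1{m(m-1)}\sum_{j\ne k}\|x_j-x_k\|,
$$

where $X,X'$ are independent draws from $Q$. For a prior $\pi$ and a learning rate $\gamma>0$, the posterior used in [1] is proportional to

$$
\pi(\theta)\exp\Big\{-\gamma\sum_{t\le T}S_E(Q_t^\theta,y_t)\Big\}.\tag{1}
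$$

### 2.1 Ensemble weights

An *ensemble weight of size $m$* is a Borel function $w(x_{1:m},y)$. At time $t$, each particle $\theta$ draws its own independent sample $X_{1:m}$ from $Q_t^\theta$ and is reweighted by $w(X_{1:m},y_t)$. Importance sampling and pseudo-marginal methods [14] then target

$$
\pi_w(\theta\mid y^T)\propto\pi(\theta)\prod_{t\le T}F(Q_t^\theta,y_t),
\qquad F(Q,y)=\int w(\cdot,y)\,dQ^{\otimes m}.\tag{2}
$$

This is the prequential posterior for the score $S_w=-\log F$. Auxiliary randomness drawn separately for each particle can be averaged into $w$. We call $w$ *uninformative* if $F(Q,y)$ does not depend on $Q$, and *informative* otherwise. The *plug-in weight* is $\exp(-\gamma\hat S_E)$.

**Example: a rare event.** Let $\mathcal Y=\{0,d\}$ with $d>0$. Suppose the observations are independent and identically distributed (IID) and equal $d$ with probability $p$, and let $Q^\theta$ give this event probability $\theta$. If $J$ members differ from the observation, then $\hat S_E=2dJ(J-1)/\{m(m-1)\}$. Let $\varphi(\theta)$ be the mean plug-in weight when $J\sim\mathrm{Bin}(m,\theta)$. Under a prior of full support, (2) concentrates on the maximisers $\theta_p$ of

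$$
(1-p)\log\varphi(\theta)+p\log\varphi(1-\theta).
$$

The function $\varphi$ has its unique maximum at $0$, with $\varphi'(0)=0$ and $\varphi'(1)<0$. Thus $\theta_p$ is positive and tends to zero with $p$. The first-order condition gives

$$
\lim_{p\to0}\frac{\theta_p}{p}
=\frac{\varphi'(1)/\varphi(1)}{\varphi''(0)/\varphi(0)}
=\frac{e^{4\gamma d/m}-1}{(m-1)\big(1-e^{-4\gamma d/\{m(m-1)\}}\big)}>1.\tag{3}
$$

Rare events are therefore overforecast, however much data is assimilated.

### 2.2 Consistency with a fixed ensemble size

We now determine which weights avoid such errors, under two assumptions.

**A1** All forecasts and true conditional laws are absolutely continuous with respect to a probability measure $\mu$ on $\mathcal Y$.

**A2** The weight is nonnegative, and $0<F(\mu,y)<\infty$ for every $y$.

A distribution is *regular* if its $\mu$-density is bounded above and away from zero. A *well-specified finite model* consists of a finite parameter set, a positive prior, and a parameter $\theta^*$ with $Q_t^{\theta^*}=P_t$ for all $t$. The temporal dependence is arbitrary. We call $w$ *safe* if, in every such model, $\pi_w(\theta^*\mid Y^T)$ is almost surely well defined and bounded away from zero over $T$. Write $Q(b)=\int b\,dQ$ and set $0^0=1$.

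**Theorem 1.** *Under A1 and A2, the following are equivalent.*

*(i) The weight $w$ is safe.*

*(ii) For all regular $P$ and $Q$, $\int\log\{F(Q,y)/F(P,y)\}\,P(dy)\le0$.*

*(iii) There are a Borel function $c>0$ and countably many Borel functions $b_k:\mathcal Y\to\{0,1,\ldots,m\}$ with $\sum_kb_k=m$ such that, for $\mu$-almost every $y$ and all $Q\ll\mu$,*

$$
F(Q,y)=c(y)\prod_kQ(b_k)^{b_k(y)}.\tag{4}
$$

*When these hold, the posterior odds of $\theta$ against $\theta^*$ tend to zero almost surely on the event $\sum_t\eta_t(\theta)=\infty$, where*

$$
\eta_t(\theta)=1-\frac1m\sum_k\sqrt{P_t(b_k)\,Q_t^\theta(b_k)}.
$$

*Remark 1.* Every function of the form (4) is the mean of a weight. List the indices $k$ with multiplicities $b_k(y)$ as $k_1(y),\ldots,k_m(y)$, and take $w=c(y)\prod_jb_{k_j(y)}(x_j)$. For $m=1$ this gives the likelihood of a binned observation. Using $m$ different partitions gives a composite likelihood. In a particular model the bins may separate the parameters, and Theorem 1 then gives consistency without any mixing assumption.

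The next result shows that no weight does this for all models.

**Corollary 2.** *Assume A1 and A2, and let $\mu$ have a Lebesgue density.*

*(a) For every weight there are distinct regular $P,Q$ with the following property. If the data are IID from $P$ and the model is $\{P,Q\}$, then almost surely the posterior probability of $P$ either tends to zero or stays at its prior value.*

*(b) Suppose that $\mu$ has connected support and each $w(\cdot,y)$ is continuous. Unless $w$ is uninformative for almost every $y$, the first alternative occurs, with smooth $\mu$-densities for $P$ and $Q$. This includes the plug-in weight for every $m\ge2$ and $\gamma>0$.*

*(c) If $w$ is safe, at most $m(m+v)$ of the functions $b_k$ satisfy $\mu(b_k)>0$. Here $v=\int\mathrm{Var}_{\mu^{\otimes m}}\{w(\cdot,y)/F(\mu,y)\}\,\mu(dy)$ is the mean relative variance of the weight.*

Thus a safe weight with $v<\infty$ sees only finitely many linear functionals of the forecast. Both results are proved in Appendix A.

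*Remark 2.* These statements concern the target (2), with the same weight at every step. They do not cover noise shared by all particles, as in noisy ABC, or samplers driven by unbiased gradients [3]. The algorithm in [1] combines plug-in weights with gradient moves, and we make no claim about the limit of that combination.

## 3 Random ensemble sizes

Now let the sampler draw $X_1,X_2,\ldots$ from $Q$ until a finite, possibly randomised, stopping time $N$, and return a real weight $W$. Both may depend on $y$. Put

$$
w_n(x_{1:n},y)=\mathbb E\big[W\mathbf 1\{N=n\}\mid X_{1:n}=x_{1:n}\big],
\qquad F(Q,y)=\sum_{n\ge0}\int w_n(\cdot,y)\,dQ^{\otimes n}.
$$

We replace A1 and A2 by the following assumptions, which allow signed weights.

**A3** The space $\mathcal Y$ is compact and connected, with more than one point. All distributions on $\mathcal Y$ are allowed.

**A4** Each $w_n$ is continuous, $F>0$, and $\sup_{Q,y}\|W\|_{L^s}<\infty$ for some $s\in(1,\infty]$.

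Let $s'$ be the conjugate exponent of $s$. Define the *tail exponent*

$$
\kappa=\liminf_{n\to\infty}\frac{-\log\omega_n}{n\log n},
\qquad \omega_n=\sup_{Q,y}\mathbb P(N\ge n).
$$

A bounded size has $\kappa=\infty$, a Poisson size has $\kappa=1$, and twice a Poisson variable has $\kappa=1/2$.

As before, the posterior eliminates the truth in some IID model unless $S_w$ is *proper*, meaning that $Q=P$ always minimises $\int S_w(Q,y)\,P(dy)$. By a *kernel score* [15] we mean

$$
S_K(Q,y)=2\int K(x,y)\,Q(dx)-\iint K\,dQ\,dQ,
$$

where $K$ is continuous, symmetric, conditionally negative definite and zero on the diagonal.

**Theorem 3.** *Assume A3 and A4, and suppose that $S_w$ is proper and $\kappa>0$. On the distributions supported by any given finite set, $S_w(\cdot,y)$ is a polynomial of degree at most $s'/\kappa$. Moreover:*

*(a) if $\kappa>s'/2$, the weight is uninformative;*

*(b) if $\kappa>s'/3$, then $S_w$ is a kernel score plus a function of $y$.*

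*Conversely, for every kernel score and every $s\in(1,\infty]$, there is a nonnegative weight satisfying A4 with $S_w=S_K$ and $\kappa=s'/2$.*

The largest tail exponent compatible with learning is therefore $1/2$ for bounded weights and $1$ for weights with bounded second moments. The choice $K(x,x')=\gamma\|x-x'\|$ attains it and targets (1) exactly. The converse uses the generalised Poisson estimator [5]. What is new is that no other score or stopping rule has a larger tail exponent. The proof is in Appendix B.

*Remark 3.* The sampler in [1] updates once per episode of observations. One might hope to gain by computing a single continuous weight from all the observations and ensembles of an episode. Appendix B.3 shows that, with fixed ensemble sizes, such a weight is still either improper or uninformative.

## 4 Ensemble weights in practice

Under a fixed budget, a continuous weight can only be approximately proper. We compare two quantities:

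$$
\Delta(w)=\max_{a,b\in\mathcal Y}\log\frac{F(\delta_a,a)}{F(\delta_b,a)},
\qquad
\varepsilon(w)=\sup_{P,Q}\int\log\frac{F(Q,y)}{F(P,y)}\,P(dy).
$$

The first measures how strongly one observation can favour a correct point forecast over a wrong one. The second is the worst exponential rate at which the posterior discards the truth in an IID model.

Let $B=2\gamma\operatorname{diam}(\mathcal Y)$ and $n=\lfloor m/2\rfloor$. Truncating the series behind the Poisson estimator gives the weight

$$
w^\circ(x_{1:m},y)=\sum_{i=0}^n\frac1{i!}\prod_{j=1}^i\big\{B-\gamma\hat S_E(x_{2j-1:2j},y)\big\}.\tag{5}
$$

**Theorem 4.** *Assume A3, and let $m\ge2$ and $0<\Delta_0\le1$.*

*(a) Every continuous, possibly signed, weight of size $m$ with $F>0$ and $\Delta(w)\ge\Delta_0$ satisfies*

$$
\varepsilon(w)\ge\Big(\frac{\Delta_0}{160\,m}\Big)^{4m+2}.
$$

*(b) The weight (5) is continuous and positive, with*

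$$
\Delta(w^\circ)\ge\log(1+B),\qquad \varepsilon(w^\circ)\le\frac{B^{2n+1}}{(n!)^2}.
$$

*Hence, for fixed $\Delta_0$, the infimum of $\varepsilon(w)$ over the weights in (a) lies between $m^{-(4+o(1))m}$ and $m^{-(1+o(1))m}$.*

The proof is in Appendix C.

**The rare event revisited.** Take $\mathcal Y=[0,d]$ and the two-point model of Section 2.1. Write $e_n(t)=\sum_{i\le n}t^i/i!$. For the weight (5) we have $\varphi(\theta)=e_n(B-B\theta^2)$, so the limit in (3) becomes $e_n(B)/e_{n-1}(B)$. For $\gamma=d=1$, the factors by which a rare probability is inflated are as follows.

| $m$ | 2 | 4 | 10 | 20 |
|---|---|---|---|---|
| Plug-in weight | 7.39 | 2.02 | 1.257 | 1.113 |
| Weight (5) | 3.00 | 1.67 | 1.038 | 1.00004 |

## 5 Conclusion

A prequential posterior computed by reweighting with a fixed ensemble is safe exactly when it is built from discretised observations as in (4). On a compact connected outcome space, a continuous weight that is proper and informative needs an unbounded ensemble. Kernel scores are the rules that permit the lightest tails, which gives a computational reason for the use of the energy score in [1].

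We have not determined the constant in the exponent of Theorem 4, which lies between 1 and 4. Random ensemble sizes with discontinuous weights or unbounded outcomes also fall outside Theorem 3.

## Appendix A Proofs for a fixed ensemble size

Symmetrising $w$ in $x_{1:m}$ and dividing it by $F(\mu,y)$ do not change (2). We therefore assume that $w$ is symmetric and $F(\mu,y)=1$.

### A.1 Proof of Theorem 1

**(i) implies (ii).** Suppose that the integral in (ii) is positive for some regular $P,Q$. Its integrand is bounded. For IID data from $P$, the strong law shows that the posterior odds of $Q$ against $P$ tend to infinity, so $w$ is not safe.

**(iii) implies (i).** We use a Hellinger supermartingale, as in the standard argument for Bayes' rule [16]. Fix $\theta$ and put

$$
\Lambda_t=\frac{F(Q_t^\theta,Y_t)}{F(P_t,Y_t)},\qquad p_{tk}=\frac{P_t(b_k)}m,\qquad q_{tk}=\frac{Q_t^\theta(b_k)}m.
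$$

If $p_{tk}=0$, then $b_k(Y_t)=0$ almost surely, so $\Lambda_t$ is well defined. The arithmetic–geometric mean inequality gives

$$
\Lambda_t^{1/(2m)}\le\sum_{k:\,p_{tk}>0}\frac{b_k(Y_t)}m\sqrt{q_{tk}/p_{tk}}.
$$

Given the past, the right side has mean $1-\eta_t(\theta)\le e^{-\eta_t(\theta)}$. Hence $\prod_{t\le T}\Lambda_t^{1/(2m)}e^{\eta_t(\theta)}$ is a nonnegative supermartingale, and is almost surely bounded. Since $\eta_t(\theta)\ge0$, the odds are bounded. They tend to zero when $\sum_t\eta_t(\theta)=\infty$.

**(ii) implies (iii).** Let $\mathcal B$ be the space of bounded Borel functions, and $\mathcal B_+$ the subset with positive infimum. Define

$$
F_y(u)=\int w(x,y)\prod_{j=1}^mu(x_j)\,\mu^{\otimes m}(dx),
$$

$$
G_{x,y}(u)=m\int w(x,x_{2:m},y)\prod_{j=2}^mu(x_j)\,\mu^{\otimes(m-1)}(dx_{2:m}).
$$

The derivative of $F_y$ in direction $h$ is $D_hF_y(u)=\int h(x)G_{x,y}(u)\,\mu(dx)$. The multilinear form defining $F_y$ has norm one, and $F_y(u)\ge(\inf u)^m$ on $\mathcal B_+$. These bounds are uniform in $y$ and justify the differentiations below.

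*Step 1: a symmetry.* By (ii), $\int u(y)D_h\log F_y(u)\,\mu(dy)=0$ whenever $u\in\mathcal B_+$ is a density and $\mu(h)=0$. Homogeneity gives $D_u\log F_y(u)=m$. Combining these facts and rescaling $u$, we obtain

$$
\int u(y)D_h\log F_y(u)\,\mu(dy)=m\,\mu(h)\qquad(u\in\mathcal B_+,\ h\in\mathcal B).
$$

Differentiate in a direction $h'$. Since second derivatives are symmetric,

$$
\int h'(y)D_h\log F_y(u)\,\mu(dy)=\int h(y)D_{h'}\log F_y(u)\,\mu(dy).\tag{6}
$$

As $h$ and $h'$ are arbitrary, each $u\in\mathcal B_+$ satisfies

$$
F_x(u)G_{x,y}(u)=F_y(u)G_{y,x}(u)\quad\text{for almost every }(x,y).\tag{7}
$$

*Step 2: for fixed $u$, the map $y\mapsto F_y(u)$ takes countably many values outside a null set.* Put $f_y(z)=F_y(u+z)$ and $g_{x,y}(z)=G_{x,y}(u+z)$. Then $f_y$ is a monic polynomial of degree $m$, and $f_y'=\int g_{x,y}\,\mu(dx)$ coefficientwise. Applying (7) to $u,u+1,u+2,\ldots$ gives the polynomial identity

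$$
f_x\,g_{x,y}=f_y\,g_{y,x}\quad\text{for almost every }(x,y).\tag{8}
$$

Let $Z$ be the set of $\alpha\in\mathbb C$ with $\mu\{x:f_x(\alpha)=0\}>0$. It is countable, because each $f_x$ has at most $m$ roots.

Take a $y$ for which (8) holds for almost every $x$, and let $\alpha$ be a root of $f_y$ of multiplicity $n$. If $\alpha\notin Z$, then $(z-\alpha)^n$ divides $g_{x,y}$ for almost every $x$. Integrating in $x$ shows that it divides $f_y'$, which is impossible. So all roots of $f_y$ lie in $Z$, leaving countably many possible values of $f_y(0)$.

*Step 3: only countably many forms $F_y$ occur outside a null set.* Let $A_1,A_2,\ldots$ enumerate an algebra generating the Borel sets. Take

$$
u=1+\sum_i2^{-i}\xi_i\mathbf 1_{A_i},
$$

with the $\xi_i$ independent and uniform on $[0,1]$.

If $F_x\ne F_y$, their difference is nonzero on the span of $\mathbf 1_{A_1},\ldots,\mathbf 1_{A_n}$ for some $n$. Otherwise polarisation would give $w(\cdot,x)=w(\cdot,y)$ almost everywhere. Given $(\xi_i)_{i>n}$, the difference $F_x(u)-F_y(u)$ is then a polynomial in $\xi_{1:n}$ whose degree-$m$ part is nonzero. It therefore vanishes with probability zero.

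By Fubini's theorem we can fix $u$ such that, for almost every $(x,y)$, the equality $F_x(u)=F_y(u)$ implies $F_x=F_y$. Step 2 now gives a countable Borel partition $(C_i)$ of $\mathcal Y$, with $\mu_i=\mu(C_i)>0$, such that $F_y$ equals a single form $F_i$ for almost every $y\in C_i$.

*Step 4: $F_i$ depends only on the masses of the cells.* In (6), take $h=\mathbf 1_{C_i}$ and let $h'$ have integral zero on every cell. The left side vanishes, so $D_{h'}F_i=0$ on $\mathcal B_+$. Hence $F_i(u)$ is unchanged when $u$ is replaced by its cellwise averages. Writing $q_j=\int_{C_j}u\,d\mu$, we get

$$
F_i(u)=\Phi_i(q)=\sum_{j_1,\ldots,j_m}a^{(i)}_{j_1\cdots j_m}q_{j_1}\cdots q_{j_m}.
$$

The coefficients are nonnegative, and $\Phi_i=1$ at $q=(\mu_j)$. Applying the identity to $\min(u,M)+\epsilon$, and letting $\epsilon\downarrow0$ and then $M\uparrow\infty$, extends it to every density $u$. Taking normalised indicators of cells in (6) gives

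$$
\partial_j\log\Phi_i=\partial_i\log\Phi_j.\tag{9}
$$

*Step 5: factorisation.* We adapt the Horn–Kapranov argument [11, 12] to countably many cells. Let $V_n$ be the space of complex sequences with $q_j=t\mu_j$ for $j>n$, with coordinates $(q_1,\ldots,q_n,t)$. If there are finitely many cells, take $n$ to be their number and omit $t$. On $V_n$ each $\Phi_i$ is a nonzero homogeneous polynomial, and (9) is an identity of rational functions for $i,j\le n$.

Let $g$ be an irreducible factor of $\Phi_i$ on $V_n$, where $i\le n$, and let $\beta_j$ be its multiplicity in $\Phi_j$. Comparing the poles along $g$ in (9) shows that $g$ divides $\beta_i\partial_jg-\beta_j\partial_ig$. This polynomial has lower degree than $g$, so

$$
\beta_i\,\partial_jg=\beta_j\,\partial_ig\qquad(j\le n).\tag{10}
$$

Since $\beta_i>0$, it follows that $g$ is a homogeneous polynomial in the two quantities $\sum_{j\le n}\beta_jq_j$ and $t$. Being irreducible over $\mathbb C$, it is linear.

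Normalise the $m$ linear factors of $\Phi_i$ to equal one at $(\mu_j)$. By unique factorisation, the factors on $V_{n+1}$ restrict to those on $V_n$. They therefore define linear forms on $\bigcup_nV_n$. Let $L_k$ run through the distinct forms obtained from all $i$, and let $b_k(i)$ be the multiplicity of $L_k$ in $\Phi_i$. Then $\sum_kb_k(i)=m$.

Fix $k$ and an $i$ with $b_k(i)>0$. Given $j$, take $n\ge i,j$ so large that the distinct factors of $\Phi_i\Phi_j$ remain distinct on $V_n$. Equation (10) then reads $b_k(i)L_k(\mathbf e_j)=b_k(j)L_k(\mathbf e_i)$, where $\mathbf e_j$ is the $j$th unit sequence. Thus $L_k(q)$ is a constant multiple of $\sum_jb_k(j)q_j$ on finitely supported sequences. On these sequences, for every $i$ and some constant $c_i$,

$$
\Phi_i(q)=c_i\prod_k\Big(\sum_jb_k(j)q_j\Big)^{b_k(i)}.
$$

Monotone convergence extends this to all probability vectors. Evaluating at $(\mu_j)$ shows that $c_i>0$. Setting $b_k=b_k(i)$ and $c=c_i$ on $C_i$ proves (4). ∎

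### A.2 Proof of Corollary 2

(a) If (ii) fails, the first alternative holds by the strong law. Otherwise (4) holds. The vector $(b_k(y))_k$ takes countably many values, so it is constant on a set of positive measure. Split this set into parts $C',C''$ of equal measure. Take $P=\mu$ and $dQ/d\mu=1+(\mathbf 1_{C'}-\mathbf 1_{C''})/2$. Then $F(P,y)=F(Q,y)$ almost everywhere.

(b) Suppose that (4) holds. For almost every $y$, the function $w(\cdot,y)$ agrees almost everywhere with the symmetrisation of the weight in Remark 1, which takes finitely many values. By continuity and connectedness, $w(\cdot,y)$ is constant on $(\operatorname{supp}\mu)^m$, so it is uninformative. The plug-in weight is not constant: it equals $e^{-2\gamma\|x-y\|}$ at $(x,\ldots,x)$.

In all other cases (ii) fails for some $P,Q$. Approximate their densities almost everywhere by smooth functions with the same bounds, and normalise. The strict inequality persists by dominated convergence.

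(c) Symmetrisation does not increase $v$. The functions $G_{x_j,y}(1)/m-1$, for $j=1,\ldots,m$, are the projections of $w(\cdot,y)-1$ onto the mutually orthogonal spaces of centred functions of $x_j$. Bessel's inequality gives

$$
\iint G_{x,y}(1)^2\,\mu(dx)\,\mu(dy)\le m^2+mv.
$$

Differentiating (4) gives $G_{x,y}(1)=\sum_kb_k(x)b_k(y)/\mu(b_k)$, summed over the $k$ with $\mu(b_k)>0$. The double integral is therefore at least $\sum_k\mu(b_k^2)^2/\mu(b_k)^2$. Each term is at least one, since $b_k^2\ge b_k$. ∎

## Appendix B Proofs for a random ensemble size

### B.1 Absence of complex zeros

Fix $x=(x_1,\ldots,x_r)\in\mathcal Y^r$. For $q\in\mathbb C^r$ with $\sum_jq_j=1$, define

$$
f_i(q;x)=\sum_n\int w_n(\cdot,x_i)\,d\Big(\sum_jq_j\delta_{x_j}\Big)^{\otimes n}.
$$

Apply Hölder's inequality under the distribution $\sum_j|q_j|\delta_{x_j}/\|q\|_1$. It bounds the $n$th term by $M\omega_n^{1/s'}\|q\|_1^n$, where $M$ is the supremum in A4. For $0<\kappa'<\kappa$ we have $\omega_n=O(n^{-\kappa'n})$. Thus $f_i$ is jointly continuous in $(q,x)$, and is entire in $q$ of order at most $s'/\kappa'$. The same estimate shows that $F$ is jointly continuous, with the weak topology on distributions.

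**Lemma 5.** *Under the hypotheses of Theorem 3, the functions $f_i$ have no complex zeros.*

*Proof.* Propriety gives

$$
\sum_iq_i\,\frac{D_hf_i(q;x)}{f_i(q;x)}=0\tag{11}
$$

for $q$ in the open simplex and real $h$ with $\sum_jh_j=0$. This holds even when some of the $x_j$ coincide. By linearity and analytic continuation, it holds as a meromorphic identity for complex $h$ and $q$.

Fix a complex $q$. Put $q^0=(1/r,\ldots,1/r)$, $q(z)=q^0+z(q-q^0)$ and $\phi_i(z)=f_i(q(z);x)$. Then $\phi_i(0)>0$ and $\sum_iq_i(z)\phi_i'(z)/\phi_i(z)=0$. Suppose that the $\phi_i$ vanish at $\alpha$ to orders $n_i$, not all zero. Taking the residue gives

$$
\sum_in_i\,q_i(\alpha)=0.\tag{12}
$$

For each choice of $(n_i)$, the left side is affine in $\alpha$ and positive at $0$. So all zeros lie in a countable set that does not depend on $x$.

Choose a circle $|z|=R>1$ that avoids this set. By the argument principle, the number of zeros of $\phi_i$ inside it is continuous in $x$. It is therefore constant on the connected space $\mathcal Y^r$. When $x_1=\cdots=x_r$, the function $\phi_i$ is a positive constant, so the number is zero. Hence $f_i(q;x)=\phi_i(1)\ne0$. ∎

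### B.2 Proof of Theorem 3

By Lemma 5 we can write $f_i=e^{-g_i}$, where $g_i$ is entire and equals $S_w(\sum_jq_j\delta_{x_j},x_i)$ on the simplex. Hadamard's theorem states that a zero-free entire function of order at most $\sigma$ is the exponential of a polynomial of degree at most $\sigma$. Apply it on every complex line through $q^0$ and let $\kappa'\uparrow\kappa$. This shows that $g_i$ is a polynomial of degree at most $s'/\kappa$. Since $y$ can be included among the $x_j$, the first claim follows.

Let $H(Q)=\int S_w(Q,y)\,Q(dy)$, so that $H(q)=\sum_iq_ig_i(q)$ on the simplex. By (11), $D_hH=\sum_ih_ig_i$. Taking $h=\mathbf e_i-q$ gives

$$
g_i(q)=H(q)+D_{\mathbf e_i-q}H(q).\tag{13}
$$

If $H$ has degree $d\ge2$, the leading part of the right side is $1-d$ times that of $H$. In that case $g_i$ also has degree $d$.

In case (a), $\deg g_i\le1$. Hence $H$ is affine, and (13) makes $g_i$ constant.

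In case (b), $\deg H\le2$. Put $c(x)=H(\delta_x)$ and

$$
K(x,x')=2H\big(\tfrac12\delta_x+\tfrac12\delta_{x'}\big)-c(x)-c(x').
$$

A quadratic polynomial on a simplex is determined by its values at the vertices and the midpoints of edges. Therefore

$$
H(q)=\sum_iq_ic(x_i)+\sum_{i,j}q_iq_jK(x_i,x_j).
$$

Propriety makes $H$ concave, so $K$ is conditionally negative definite. It is also continuous, symmetric and zero on the diagonal. Equation (13) gives $S_w(Q,y)=S_K(Q,y)+c(y)$ for finitely supported $Q$. Both conclusions extend to all $Q$ by weak continuity.

For the converse, choose $C>0$ with $|K(x,y)+K(x',y)-K(x,x')|\le C$ everywhere, and put

$$
\xi_j=C-K(X_{2j-1},y)-K(X_{2j},y)+K(X_{2j-1},X_{2j})\in[0,2C].
$$

Independently draw $J\ge0$ with probabilities $p_j\propto\{(4C)^j/j!\}^{s'}$. Set

$$
N=2J,\qquad W=\frac{e^{-C}}{J!\,p_J}\prod_{j\le J}\xi_j.
$$

Then $\mathbb EW=e^{-C}\sum_j\{C-S_K(Q,y)\}^j/j!=e^{-S_K(Q,y)}$, and each $w_n$ is continuous. The weight is at most a constant times $2^{-J}p_J^{-1/s}$, so it is uniformly bounded in $L^s$. Stirling's formula gives $\kappa=s'/2$. ∎

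### B.3 Weights for an episode

Under A3, consider a continuous weight computed from $\tau$ observations and from independent ensembles of fixed size drawn from $Q_1,\ldots,Q_\tau$. Let its mean $F(Q_{1:\tau};y_{1:\tau})$ be positive. Suppose that $\int\log F(Q_{1:\tau};\cdot)\,d(P_1\otimes\cdots\otimes P_\tau)$ is always maximised at $Q_{1:\tau}=P_{1:\tau}$.

Repeat the proof of Lemma 5 on a product of $\tau$ simplices, with $i\in\{1,\ldots,r\}^\tau$ and $q_i$ replaced by $\prod_tq_{t,i_t}$. The left side of (12) is now a polynomial in $\alpha$ that is positive at $0$, so the set of possible zeros is still countable. The $f_i$ are thus zero-free polynomials, and hence constants. By continuity, $F$ does not depend on the forecasts.

## Appendix C Proof of Theorem 4

### C.1 The lower bound

We use two classical polynomial inequalities.

- (Bernstein) A polynomial of degree at most $n$ that is bounded by $M$ on $[-1,1]$ is bounded by $M(2|z|+1)^n$ at each $z\in\mathbb C$.
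- (Chebyshev) A monic polynomial of degree $n$ has maximum modulus at least $2(L/4)^n$ on any interval of length $L$.

Write $\varepsilon=\varepsilon(w)$ and $\rho=\Delta_0/(4m)$. We may assume that $\varepsilon\le1/4$.

*Step 1: choosing two outcomes.* For $a,b\in\mathcal Y$ let $Q_z=\frac{1+z}2\delta_a+\frac{1-z}2\delta_b$, and define

$$
f_+(z)=\frac{F(Q_z,a)}{F(Q_0,a)},\qquad f_-(z)=\frac{F(Q_z,b)}{F(Q_0,b)}.
$$

These are polynomials of degree at most $m$. Write $f_\pm(z)=\prod_{j=1}^m(1-\alpha_j^\pm z)$, allowing $\alpha_j^\pm=0$.

The quantity $\max_{j,\pm}|\alpha_j^\pm|$ is continuous in $(a,b)$ and vanishes when $a=b$. Whenever it is at most $\rho$,

$$
\log\frac{f_+(1)}{f_+(-1)}\le m\log\frac{1+\rho}{1-\rho}<\Delta_0.
$$

Since $\Delta(w)\ge\Delta_0$, it exceeds $\rho$ for some pair. By connectedness we can fix a pair for which it equals $\rho$. Let $\alpha^*$ be one of the $\alpha_j^\pm$ of modulus $\rho$.

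*Step 2: approximate propriety.* Put

$$
\chi(z)=(1+z)\frac{f_+'(z)}{f_+(z)}+(1-z)\frac{f_-'(z)}{f_-(z)}.
$$

For real $|z|\le1/2$, consider $\psi(t)=\frac{1+z}2\log f_+(t)+\frac{1-z}2\log f_-(t)$. On $[-1,1]$ it satisfies $\psi(t)\le\psi(z)+\varepsilon$ and $|\psi''|\le m\rho^2/(1-\rho)^2\le1$. Taylor's formula at $t=z\pm\sqrt\varepsilon$ gives $|\chi(z)|=2|\psi'(z)|\le3\sqrt\varepsilon$. If $\varepsilon=0$, this is just the first-order condition.

The function $R=\chi f_+f_-$ is a polynomial of degree at most $2m$. Since $|f_+f_-|\le e^{1/2}$ on $[-1,1]$, we have $|R|\le5\sqrt\varepsilon$ on $[-1/2,1/2]$. Bernstein's inequality gives

$$
|R(z)|\le5\sqrt\varepsilon\,(4|z|+1)^{2m}\qquad(z\in\mathbb C).\tag{14}
$$

*Step 3: choosing a contour.* By Chebyshev's inequality there is $r\in[0,\rho/2]$ with

$$
\prod_{j,\pm}\big|r-|\alpha_j^\pm-\alpha^*|\big|\ge2(\rho/8)^{2m}.
$$

In particular $r>0$. On the circle $\Gamma=\{|\zeta-\alpha^*|=r\}$ we have $r\le|\zeta|\le1$ and $\prod_{j,\pm}|\zeta-\alpha_j^\pm|\ge2(\rho/8)^{2m}$. By (14),

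$$
|\chi(1/\zeta)|=\frac{|\zeta^{2m}R(1/\zeta)|}{\prod_{j,\pm}|\zeta-\alpha_j^\pm|}
\le\frac52\sqrt\varepsilon\,\Big(\frac{40}\rho\Big)^{2m}\qquad(\zeta\in\Gamma).\tag{15}
$$

*Step 4: integrality of the residues.* Direct substitution gives

$$
-\frac{\chi(1/\zeta)}\zeta=\sum_{j,\pm}\frac{(\zeta\pm1)\,\alpha_j^\pm}{\zeta\,(\zeta-\alpha_j^\pm)}.
$$

The circle $\Gamma$ does not enclose the origin, and each enclosed $\alpha_j^\pm$ contributes the residue $\alpha_j^\pm\pm1$. The sum of the residues is therefore $\sigma$ plus an integer, where $\sigma$ is the sum of the enclosed $\alpha_j^\pm$.

These points include $\alpha^*$ and lie within $\rho/2$ of it. Hence $\rho/2\le|\sigma|\le2m\rho\le1/2$, and the sum of the residues has modulus at least $\rho/2$. Since $|\zeta|\ge r$ on $\Gamma$, that modulus is also at most the bound in (15). Thus

$$
\sqrt\varepsilon\ge\frac\rho5\Big(\frac\rho{40}\Big)^{2m}\ge\Big(\frac\rho{40}\Big)^{2m+1},
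$$

which proves (a). ∎

### C.2 The upper bound

By the triangle inequality, each factor in braces in (5) lies in $[0,B]$, so $w^\circ\ge1$. Independence of the pairs gives $F(Q,y)=e_n(B-\gamma S_E(Q,y))$. Two points at maximal distance give $\Delta(w^\circ)\ge\log e_n(B)\ge\log(1+B)$.

Write $\log e_n(t)=t-\phi(t)$. On $[0,B]$,

$$
0\le\phi'(t)=\frac{t^n}{n!\,e_n(t)}\le\frac{B^n}{n!}.
$$

Define $\mathcal D(Q,P)\ge0$ by $\mathcal D(Q,P)^2=\gamma\int\{S_E(Q,y)-S_E(P,y)\}\,P(dy)$. This is a multiple of the energy metric [17], and $\gamma S_E(Q,y)=\mathcal D(Q,\delta_y)^2\le B$. The triangle inequality gives

$$
\gamma\,|S_E(Q,y)-S_E(P,y)|\le2\sqrt B\,\mathcal D(Q,P).
$$

Therefore

$$
\int\log\frac{F(Q,y)}{F(P,y)}\,P(dy)
\le-\mathcal D(Q,P)^2+\frac{2B^{n+1/2}}{n!}\,\mathcal D(Q,P)
\le\frac{B^{2n+1}}{(n!)^2}.
$$

This proves (b). The final statement of the theorem follows by choosing $\gamma$ so that $B=e^{\Delta_0}-1$ and applying Stirling's formula. ∎
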